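# Sharp Degree Thresholds for Differentially Private Averaging on Public and Hidden Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging can reach the accuracy of a trusted curator if users mask their values with Gaussian noise that cancels along the edges of a graph. For the GOPA protocol of Sabater, Bellet and Ramon, the known $(\varepsilon,\delta)$ guarantee requires each of $n$ users to pick $\Omega(\rho^{-1}\log(n/\delta))$ random peers, where $\rho$ is the honest fraction. We determine how many peers the protocol needs, including the leading constant. Our first result concerns the original adversary, who knows the graph. For fixed $\rho<1$ the threshold is $\log(1/\delta)/(\rho+\log\frac1{1-\rho})$, and the whole privacy profile is asymptotically determined by the degree of one user. Against $n^{1-c}$ colluders, a constant number of peers gives any inverse-polynomial $\delta$. Our second result removes the dependence on $\delta$ when the adversary cannot see which honest users communicate: about $\log(\rho n)/(2\rho)$ peers suffice even for exponentially small $\delta$. We prove matching lower bounds in both models. The protocol and the order of its pairwise noise per user are unchanged.

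## 1 Introduction

Federated learning leaves personal data on the devices that produce it, and most of its algorithms access that data only through averages. These averages must still be protected, usually by differential privacy (DP). If each of $n$ users randomizes its value alone, the variance of the estimate is about $n$ times that of a trusted curator. The gap closes when pairs of users share noise that cancels in the sum. The price is the number of peers each user must contact.

The GOPA protocol of Sabater, Bellet and Ramon [1] takes this route. Each user picks $k$ random peers, shares a canceling Gaussian term of variance $\sigma_\Delta^2$ with each neighbor, and adds an independent term of variance $\sigma_\eta^2$. Suppose that $h=\rho n\ge81$ users are honest. The main theorem of [1] (Theorem 4 there) shows that GOPA nearly matches a curator who averages the honest values, provided that

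$$\rho k\ \ge\ \max\Big\{4\log\frac{2h}{3\delta},\ \ 6\log\frac h3,\ \ \frac32+\frac94\log\frac{2e}{\delta}\Big\}.$$

At this degree, $\sigma_\Delta^2$ of order $h\sigma_\eta^2/(\rho k)$ is enough. Both logarithms look unavoidable: $\log h$ makes the graph connected, and $\log(1/\delta)$ makes bad graphs rarer than $\delta$. We show that the second suffices alone, and that the first suffices alone if the graph is hidden.

We make three contributions.

- First, in the threat model of [1], we show that any $k\ge2$ slightly above $\log(1/\delta)/\Lambda$ suffices, where $\Lambda\approx\rho+\log\frac1{1-\rho}$. With $\sqrt n$ colluders and $\delta=n^{-2}$, five picks replace $\Theta(\log n)$. For $\rho$ bounded away from 1, we also determine the privacy profile up to factors $1+o(1)$, for all noise levels at once.
- Second, if the links between honest users are not observed, we show that $k$ slightly above $(\log h)/(2\rho)$ suffices for $\delta$ as small as $e^{-h/2}$. The bound of [1] is linear in $n$ at such $\delta$.
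- Third, we prove that both leading constants are optimal for this protocol. For $\rho=1/2$ and $\delta=n^{-2}$, the requirement falls from $24\log n$ to $1.68\log n$ on a public graph and to $\log n$ on a hidden one.

Unlike the theorem of [1], ours contain constants that we do not make explicit, and they are sharp in the limit of many users.

Section 2 fixes the setting, Section 3 reviews earlier work and Section 4 recalls the protocol. Section 5 contains our results. Section 6 treats a finite instance and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Notations and Setting

Each user $u\in U=\{1,\dots,n\}$ holds a value $X_u\in[0,1]$ and independently picks a uniformly random set of $k\le n-1$ other users. A *pick* is a pair $(u,w)$ such that $u$ picked $w$. The random $k$-out graph $G$ is the simple graph that joins two users if either picked the other. Logarithms are natural, $\mathbf e_u$ is a standard basis vector, and $\preceq$ is the positive semidefinite order.

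*Threat model.* A set $U^H$ of $h$ users is honest, stays online and uses secure channels. As in [1], this set does not depend on the randomness of the honest users. The other $t=n-h$ users are malicious or drop out, and the adversary learns everything they see. A pick is *honest* if both of its ends are. We write $G^H$ for the subgraph induced by $U^H$ and $L$ for its Laplacian.

In the *public graph* model, which is that of [1], the adversary knows all picks. In the *hidden graph* model it knows all picks except the honest ones. The second model describes colluding participants who cannot monitor other users' traffic.

Throughout, we write

$$\rho=\frac hn,\qquad \mu=\rho k,\qquad \Lambda=\frac{h-1}{n}+\log\frac{n}{t+1},\qquad q=e^{-k\Lambda}.$$

*Privacy definition.* We measure privacy by the best $\delta$ available at each $\varepsilon$.

**Definition 1 (Privacy profile).** For $\varepsilon\ge0$, let $\delta_{\rm pub}(\varepsilon)$ and $\delta_{\rm hid}(\varepsilon)$ be the least $\delta$, in the respective model, such that
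$$P_X(O)\le e^\varepsilon P_{X'}(O)+\delta$$
for all sets $O$ of adversarial views and all inputs $X,X'$ that differ at one honest user.

Clearly $\delta_{\rm hid}\le\delta_{\rm pub}$. By [2, Theorem 8], the least such $\delta$ for the pair $\mathcal N(x,\Sigma)$, $\mathcal N(x',\Sigma)$ is

$$g_\varepsilon(\theta)=\Phi\Big(\frac{\sqrt\theta}2-\frac\varepsilon{\sqrt\theta}\Big)-e^\varepsilon\,\Phi\Big(-\frac{\sqrt\theta}2-\frac\varepsilon{\sqrt\theta}\Big),\qquad \theta=(x-x')^\top\Sigma^{-1}(x-x'),$$

where $\Phi$ is the standard normal distribution function. The function $g_\varepsilon$ increases to 1 as $\theta\to\infty$, and the Gaussian tail bound gives

$$g_\varepsilon(\theta)\le e^{\varepsilon/2}\,e^{-\varepsilon^2/(2\theta)}.\tag{1}$$

## 3 Related Work

Table 1 places our results among the closest guarantees.

| Approach | Graph | Peers chosen per user | Masks |
|---|---|---|---|
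| Secure aggregation [3] | public | $n-1$ | uniform |
| Sparse secure aggregation [4] | public | $O(\log n+\log(1/\delta))$ | uniform |
| GOPA [1] | public | $\approx\max\{4\log(h/\delta),\,6\log h\}/\rho$ | Gaussian |
| **This work** | public | $\sim\log(1/\delta)/\Lambda$ | Gaussian |
| **This work** | hidden | $\sim\min\{\log(1/\delta)/\Lambda,\ (\log h)/(2\rho)\}$ | Gaussian |

*Table 1: Number of peers for fixed $\rho<1$. The last two rows are thresholds (Corollary 1).*

Several papers develop correlated noise further. Allouah et al. [5] account for privacy through the diagonal of $(\sigma_\eta^2I+\sigma_\Delta^2L)^{-1}$, which is also our starting point. They bound it by the algebraic connectivity, which vanishes as soon as any honest user is isolated. IncA [6] reduces the damage caused by dropouts, and assumes that the adversary knows who communicates with whom. The works [7, 8] optimize the joint law of the noise, whereas we study the degree of the graph.

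Random $k$-out graphs are connected with high probability for $k\ge2$ [9]. Elumar, Sood and Yağan [10, 11] study connectivity and the giant component after node deletions, partly motivated by GOPA. The exponent $\rho+\log\frac1{1-\rho}$ already appears in their connectivity threshold, and they show that bounded $k$ tolerates a sublinear number of deletions. Connectivity alone, however, certifies privacy only for $\sigma_\Delta^2$ of order $h^2\sigma_\eta^2$ [1, Theorem 2]. We obtain order $h\sigma_\eta^2/\mu$, with the optimal exponent in the failure probability.

Effective resistances in well-connected random graphs are typically close to sums of inverse degrees [12, 13]. We need an estimate of this kind that fails even less often than a given vertex is isolated. For this we borrow from Benjamini and Kozma [14] the idea that only connected sets containing that vertex need to expand.

Unobserved communication is used in secure computation [15] and in network DP [16]. In the shuffle model, very few messages suffice for summation [17], but a trusted shuffler is needed. To our knowledge, the effect of hiding the graph on pairwise Gaussian masking has not been quantified. Our proof uses two standard tools, switchings [18] and the extraction of a large expander [19]. Our lower bounds rest on isolating a user, as in [20].

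## 4 The GOPA Protocol

We use the protocol of [1] without modification.

**Algorithm 1 (GOPA).**

1. For each edge $\{u,w\}$ of $G$, the two ends draw $\Delta_{u,w}=-\Delta_{w,u}\sim\mathcal N(0,\sigma_\Delta^2)$.
2. Each user $u$ draws $\eta_u\sim\mathcal N(0,\sigma_\eta^2)$ and publishes $\hat X_u=X_u+\eta_u+\sum_{w\sim u}\Delta_{u,w}$.

*Utility and cost.* When the protocol is followed, the average of the published values is unbiased with variance $\sigma_\eta^2/n$. As in [1], the goal is that $h\sigma_\eta^2$ be close to $2\log(1/\delta)/\varepsilon^2$, the variance a curator using the Gaussian mechanism adds to the sum. A user has at most $2k$ neighbors in expectation. Keeping $\sigma_\Delta$ small limits the error left by unresolved dropouts.

## 5 Privacy Guarantees

Section 5.1 bounds the privacy loss of one user in a fixed graph. Sections 5.2 and 5.3 treat public and hidden random graphs. Section 5.4 gives lower bounds, and Section 5.5 derives the thresholds.

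### 5.1 Effect of Local Expansion on Privacy

#### 5.1.1 Preliminary Concepts

After subtracting the noise it knows, the adversary holds $Y=(X_u)_{u\in U^H}+Z$. Given $G^H$, we have $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma=\sigma_\eta^2I+\sigma_\Delta^2L$.

Let the *configuration* $A$ be the set of picks made by honest users, and let $A^{\rm out}\subseteq A$ be those that leave $U^H$. The view is $(A,Y)$ in the public model and $(A^{\rm out},Y)$ in the hidden model. The effect of any picks or noise terms chosen by malicious users can be simulated from this view.

By symmetry we fix the user $v$ at which the inputs differ. Let $D$ be its degree in $G^H$, and put

$$\theta_v=(\Sigma^{-1})_{vv},\qquad \vartheta(d)=\frac1{h\sigma_\eta^2}+\frac1{\sigma_\eta^2+d\sigma_\Delta^2}.$$

The probability that $D=0$ is $p_0=p_{\rm out}\,p_{\rm in}$, where $p_{\rm out}=\binom tk/\binom{n-1}k$ and $p_{\rm in}=(1-\frac k{n-1})^{h-1}$.

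**Lemma 1.** We have $\delta_{\rm pub}(\varepsilon)=\mathbb E\,g_\varepsilon(\theta_v)$ and $(1-2/h)\vartheta(D)\le\theta_v\le\sigma_\eta^{-2}$. If $k<t$, then $p_0\ge q^{(t+1)/(t-k)}$.

*Proof.* The identity follows by conditioning on $A$, whose law does not depend on the input. The upper bound follows from $\Sigma\succeq\sigma_\eta^2I$. For the lower bound, use

$$(\Sigma^{-1})_{vv}=\max_f\ \big(2f(v)-f^\top\Sigma f\big)\tag{2}$$

with $f=a\mathbf 1+b(\mathbf e_v-\mathbf 1/h)$. Optimizing over $a$ and $b$ gives
$$\theta_v\ge\frac1{h\sigma_\eta^2}+\frac{(1-1/h)^2}{(1-1/h)\sigma_\eta^2+D\sigma_\Delta^2}.$$

Finally let $c=(t+1)/(t-k)$. By concavity of the logarithm,
$$-\log p_{\rm out}=\sum_{i=0}^{k-1}\log\Big(1+\frac{h-1}{t-i}\Big)\le ck\log\frac n{t+1}.$$
Also $-\log p_{\rm in}\le\frac{(h-1)k}{n-1-k}\le ck\frac{h-1}n$. ∎

#### 5.1.2 Abstract Result

For a vertex set $T$, let $\operatorname{cut}(T)$ and $\operatorname{in}(T)$ count the edges with exactly one end and with both ends in $T$. The graph is $G^H$ unless stated otherwise.

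**Definition 2.** The set $T$ is *$\gamma$-expanding* if $\operatorname{cut}(T)\ge\gamma(\mu|T|+\operatorname{in}(T))$.

The next theorem nearly reverses the lower bound of Lemma 1. It allows $G^H$ to be disconnected, and it makes no assumption on $D$.

**Theorem 1.** Let $\gamma>0$, $0<\xi\le1/2$ and $\lambda=\gamma^2\mu/(1+\gamma)$. Suppose that the following sets are $\gamma$-expanding:

- (a) every $T$ with $\xi h\le|T|\le h/2$;
- (b) every connected $T\ni v$ with $2\le|T|<\xi h$.

Then
$$\theta_v\le\frac1{(1-\xi)h\sigma_\eta^2}+\frac{1+(1+\log(D+1))/\lambda}{\sigma_\eta^2+D\sigma_\Delta^2}.$$

The proof uses a variant of the discrete Cheeger inequality that needs no bound on degrees.

**Lemma 2.** Let $\psi\ge0$ be a function on the vertices of a graph with Laplacian $L$. If $\{\psi>y\}$ is $\gamma$-expanding for all $y\ge0$, then $\psi^\top L\psi\ge\frac{\gamma^2\mu}{1+\gamma}\|\psi\|_2^2$.

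*Proof.* For an edge $e=\{u,w\}$, let $m_e=\min(\psi_u,\psi_w)$ and $d_e=|\psi_u-\psi_w|$. Integrating Definition 2 over the sets $\{\psi^2>y\}$ gives
$$\sum_e(d_e^2+2d_em_e)\ge\gamma\mu\|\psi\|_2^2+\gamma\sum_em_e^2.$$
Now apply $2d_em_e\le d_e^2/\gamma+\gamma m_e^2$. ∎

*Proof of Theorem 1.* Let $\omega=\sigma_\eta^2/\sigma_\Delta^2$ and let $f$ solve $\omega f+Lf=\mathbf e_v$. Then $\theta_v=f(v)/\sigma_\Delta^2$ and $\sum_uf(u)=1/\omega$. The equation at a minimizer of $f$ shows that $f\ge0$.

For $y\ge0$, every component of $\{f>y\}$ contains $v$. Indeed, a maximizer $u$ of $f$ on a component has $\omega f(u)+(Lf)(u)>0$, which forces $u=v$. In particular $f$ is largest at $v$. Order its values as $f(v)=f_1\ge\dots\ge f_h$, and let $b$ be a median.

*Values above the median.* Let $s\ge2$ with $f_s>b$, and put $\psi=(\min(f,f_s)-b)_+$. Its nonempty level sets are connected, contain $v$ and have size in $[s,h/2]$, so Lemma 2 applies. Since $\psi$ is a nondecreasing 1-Lipschitz function of $f$,
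$$\lambda s(f_s-b)^2\le\psi^\top L\psi\le\psi^\top Lf\le\psi(v)=f_s-b.$$
Hence $f_s\le b+1/(\lambda s)$ for all $s\ge2$.

*The median.* Let $m=h-\lceil\xi h\rceil+1>(1-\xi)h$, so that $f_m\le b$. Put $\psi=(b-\max(f,f_m))_+$. Its nonempty level sets have size in $[\xi h,h/2]$. It vanishes at $v$ and is a nonincreasing 1-Lipschitz function of $f$. Therefore
$$\frac{2\lambda}h\|\psi\|_1^2\le\lambda\|\psi\|_2^2\le\psi^\top L\psi\le-\psi^\top Lf=\omega\,\psi^\top f\le\frac{\|\psi\|_1}h.$$
The first step is Cauchy–Schwarz and the last is Chebyshev's sum inequality. Thus $\|\psi\|_1\le1/(2\lambda)$. Summing $f\ge b-\psi$ over the top $m$ vertices gives $b\le\frac1{m\omega}+\frac1{2\lambda m}$.

*The value at $v$.* The equation at $v$ and the bound $D\le2m$ give
$$(\omega+D)f(v)\le1+\sum_{s=2}^{D+1}f_s\le1+\frac D{m\omega}+\frac{1+\log(D+1)}\lambda.$$
Dividing by $(\omega+D)\sigma_\Delta^2$ finishes the proof. ∎

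### 5.2 Public Random Graphs

**Theorem 2 (Privacy guarantee for public $k$-out graphs).** For every $\zeta\in(0,1)$ there is $C=C(\zeta)$ with the following property. Let $h\ge C$, $k\ge2$ and $k\Lambda\ge C$. Then for all $\varepsilon\ge0$ and $\sigma_\eta,\sigma_\Delta>0$,

$$\delta_{\rm pub}(\varepsilon)\le g_\varepsilon(\bar\theta)+e^{-(1-\zeta)k\Lambda},\qquad\text{where}\quad\bar\theta=\frac{1+\zeta}{h\sigma_\eta^2}+\frac C{\mu\sigma_\Delta^2}.\tag{3}$$

If moreover $\rho\le1-\zeta$ and $k\le t/20$, then

$$\mathbb E\,g_\varepsilon\big((1-\zeta)\vartheta(D)\big)\le\delta_{\rm pub}(\varepsilon)\le(1+\zeta)\,\mathbb E\,g_\varepsilon\big((1+\zeta)\vartheta(D)\big).\tag{4}$$

Bound (3) replaces Theorem 4 of [1]. Its constant does not depend on $\rho$, so it covers both a vanishing honest fraction and a vanishing malicious fraction.

Bound (4) determines the admissible noise levels up to a factor arbitrarily close to 1. The law of $D$ is explicit: $D=H+\mathrm{Bin}(h-1-H,\frac k{n-1})$, where $H$ is the hypergeometric number of honest picks of $v$.

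The proof rests on two lemmas, proved in Appendix A.1. They concern the $k$-out graph itself, with no Erdős–Rényi approximation. Let
$$\Lambda_s=\frac{h-s}n+\log\frac n{t+s},$$
so that $\Lambda_1=\Lambda$.

**Lemma 3.** For every $\zeta\in(0,1)$ there is $\gamma_\zeta\in(0,1)$ such that, for $1\le s\le0.55h$:

1. a given set of size $s$ fails to be $\gamma_\zeta$-expanding with probability at most $e^{-(1-\zeta)ks\Lambda_s}$;
2. the expected number of connected sets of size $s$ that contain $v$ and fail is at most $(4e\mu)^{s-1}e^{-((1-\zeta)ks-s+1)\Lambda_s}$.

From now on, $\gamma$ denotes the absolute constant $\gamma_{0.1}$.

**Lemma 4.** For every $\xi\in(0,e^{-20}]$ there is $C$ such that, if $h\ge C$, $k\ge2$ and $k\Lambda\ge C$:

1. with probability at least $1-he^{-0.09\xi\mu h}$, all sets of size in $[\xi h,0.55h]$ are $\gamma$-expanding;
2. with probability at least $1-q^{1.1}$, the hypotheses of Theorem 1 hold.

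*Proof of Theorem 2.* Fix $\xi\le e^{-20}$ with $1/(1-\xi)\le1+\zeta$. By Lemma 4, the bound of Theorem 1 fails with probability at most $q^{1.1}$.

By Lemma 3 with $s=1$, we have $D\ge\gamma_{\zeta/2}\,\mu$ except with probability $q^{1-\zeta/2}$. In that case $D\ge1$, so $1+\log(D+1)\le2D$, and Theorem 1 gives
$$\theta_v\le\frac{1+\zeta}{h\sigma_\eta^2}+\frac1{\sigma_\Delta^2}\Big(\frac1{\gamma_{\zeta/2}\,\mu}+\frac2\lambda\Big)\le\bar\theta.$$
For large $C$ we have $q^{1.1}+q^{1-\zeta/2}\le q^{1-\zeta}$. Lemma 1 now yields (3).

The lower bound in (4) follows from Lemma 1. For the upper bound, $\rho\le1-\zeta$ implies $k\Lambda\le2\mu/\zeta$, so $\mu$ is large. The degree $D$ is at most the number of honest picks involving $v$. Fact 1 in the appendix therefore gives $\mathbb Ee^D\le e^{2(e-1)\mu}$, whence $P(D>\mu^2)\le e^{4\mu-\mu^2}\le q^2$.

If $D\le\mu^2$, then $(1+\log(D+1))/\lambda\le\zeta$. So $\theta_v\le(1+\zeta)\vartheta(D)$ except with probability $2q^{1.1}$. Since $2\le k\le t/20$, Lemma 1 gives $p_0\ge q^{1.08}$. The exceptional event thus contributes at most
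$$2q^{1.1}g_\varepsilon(\sigma_\eta^{-2})\le\zeta\,p_0\,g_\varepsilon(\vartheta(0))\le\zeta\,\mathbb E\,g_\varepsilon(\vartheta(D)).\qquad∎$$

### 5.3 Hidden Random Graphs

An analysis that conditions on the graph must charge the event $D=0$ to $\delta$. When the graph is hidden, bad graphs can instead be charged to a small increase in $\varepsilon$.

**Theorem 3 (Privacy guarantee for hidden $k$-out graphs).** For every $\zeta\in(0,1)$ there is $C=C(\zeta)$ with the following property. Let $C\le\mu\le h^{1/5}$ and $\sigma_\eta,\sigma_\Delta>0$. Define $\bar\theta$ as in (3), and let
$$\beta=e^{-(1-\zeta)\mu}\sqrt{1+\sigma_\Delta^2/\sigma_\eta^2}.$$
Then for all $\varepsilon\ge0$,
$$\delta_{\rm hid}\big(\varepsilon+\log(1+\beta)\big)\le(1+\beta)\,g_\varepsilon(\bar\theta)+3e^{-h}.$$

The natural ratio $\sigma_\Delta^2/\sigma_\eta^2=\Theta(h/\mu)$ involves neither $\varepsilon$ nor $\delta$. With this ratio, $\beta$ vanishes once $\mu$ is slightly above $\frac12\log h$. For fixed $\rho<1$, the user $v$ is then isolated with inverse-polynomial probability, and yet $\delta$ can be exponentially small.

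The reason is that almost every observation produced by a bad graph is explained much better by good graphs. The next lemma, proved in Appendix A.2, makes this precise. Let $\phi_A$ be the density of $Z$ given $A$.

**Lemma 5.** Under the assumptions of Theorem 3, one can call each configuration *good* or *bad*, and some pairs $(A,z)$ *typical*, so that:

1. $\theta_v\le\bar\theta$ whenever $A$ is good;
2. $(A,Z)$ is typical with probability at least $1-3e^{-h}$;
3. for every $z$, summing over the configurations with any prescribed $A^{\rm out}$,
$$\sum_{A\text{ bad},\ (A,z)\text{ typical}}\phi_A(z)\ \le\ \beta\sum_{A\text{ good}}\phi_A(z).$$

*Proof of Theorem 3.* All configurations are equally likely. For a fixed input $X$, whether the view lies in a set $O$ depends only on $(A^{\rm out},Z)$. Integrating part 3 and using part 2 gives
$$P_X(O)\le3e^{-h}+(1+\beta)\,P_X(O,\ A\text{ good}).$$
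Conditioning on $A$ and using part 1 gives $P_X(O,\ A\text{ good})\le e^\varepsilon P_{X'}(O)+g_\varepsilon(\bar\theta)$. ∎

### 5.4 Lower Bounds

No amount of pairwise noise compensates for too few neighbors.

**Proposition 1.** For every $\sigma_\Delta$, we have $\delta_{\rm pub}(\varepsilon)\ge p_0\,g_\varepsilon(\sigma_\eta^{-2})$. If $p_{\rm in}\ge6e^\varepsilon\sigma_\eta$, then also $\delta_{\rm hid}(\varepsilon)\ge p_0/3$.

*Proof.* If $D=0$ then $\theta_v=\sigma_\eta^{-2}$, which gives the first claim.

For each multiple $x$ of $2\sigma_\eta$ in $[0,1]$, let $O_x$ be the event that all picks of $v$ leave $U^H$ and $|Y_v-x|<\sigma_\eta$. These events are determined by the hidden view and are disjoint. There are at least $1/(2\sigma_\eta)$ of them. So under $X_v=0$, some $O_x$ has probability at most $2\sigma_\eta p_{\rm out}$. Under $X_v=x$, the same event has probability at least $p_0P(|\eta_v|<\sigma_\eta)\ge2p_0/3$. Hence $\delta_{\rm hid}(\varepsilon)\ge2p_0/3-2e^\varepsilon\sigma_\eta p_{\rm out}\ge p_0/3$. ∎

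### 5.5 Scaling the Noise and the Degree

We now set the independent noise at the level of the curator and read off the thresholds.

**Corollary 1.** Fix $\varepsilon,a>0$ and $\nu\in(0,1)$. Let $h\to\infty$ and $\delta\to0$, with $\rho$ allowed to vary. Put
$$\sigma_\eta^2=(1+a)\frac{2\log(1/\delta)}{\varepsilon^2h},\qquad k_0=\frac{\log(1/\delta)}\Lambda,\qquad k_1=\frac{\log h}{2\rho}.$$
There is $\kappa=\kappa(a,\nu)$ such that, with $\sigma_\Delta^2=\kappa h\sigma_\eta^2/\mu$, eventually:

1. $\delta_{\rm pub}(\varepsilon)\le\delta$ if $k\ge\max\{2,(1+\nu)k_0\}$;
2. $\delta_{\rm hid}(\varepsilon)\le\delta$ if $k=\lceil(1+\nu)k_1\rceil$ and $\delta\ge e^{-h/2}$.

Conversely, suppose that $\log(1/\delta)=h^{o(1)}$ and $k_0=o(t)$. Then eventually, for every $\sigma_\Delta$:

3. $\delta_{\rm pub}(\varepsilon)>\delta$ if $k\le(1-\nu)k_0$;
4. $\delta_{\rm hid}(\varepsilon)>\delta$ if $k\le(1-\nu)\min\{k_0,k_1\}$.

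Since $\delta_{\rm hid}\le\delta_{\rm pub}$, the thresholds are $k_0$ and $\min\{k_0,k_1\}$. For fixed $\rho<1$, the condition $k_0=o(t)$ follows from the condition on $\delta$. If $t\le n^{1-c}$ and $\delta=n^{-c'}$, part 1 applies to every fixed $k\ge2$ with $k>c'/c$.

*Proof.* Choose $\zeta$ with $2\zeta<a$ and $(1-\zeta)(1+\nu)>1$. Let $C$ serve for both Theorems 2 and 3, and set $\kappa=C/\zeta$. Then $\bar\theta=(1+2\zeta)/(h\sigma_\eta^2)$. By (1), $g_{\varepsilon'}(\bar\theta)=o(\delta)$ whenever $\varepsilon'\to\varepsilon$.

Part 1 follows from (3), because $e^{-(1-\zeta)k\Lambda}=o(\delta)$. In part 2, $\mu=\Theta(\log h)$ and
$$\beta\le h^{-(1-\zeta)(1+\nu)/2}\sqrt{1+\kappa h}\to0.$$
Theorem 3 applied at $\varepsilon'=\varepsilon-\log(1+\beta)$ gives the claim.

For the converse, note that $\sigma_\eta=h^{-1/2+o(1)}$, so $g_\varepsilon(\sigma_\eta^{-2})\to1$. If $k\le(1-\nu)k_0$, Lemma 1 gives $p_0\ge\delta^{1-\nu+o(1)}$, so $p_0/\delta\to\infty$. If also $k\le(1-\nu)k_1$, then $p_{\rm in}\ge h^{-(1-\nu)/2-o(1)}$, so $p_{\rm in}/\sigma_\eta\to\infty$. Proposition 1 gives parts 3 and 4. ∎

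**Remark 1.** Theorem 3 concerns one scalar average per graph. Its secrecy assumption fails if an untrusted server relays the messages, or if a commitment is published for every edge, as in the verification layer of [1]. Theorem 2 needs no secrecy of the graph.

## 6 Numerical Illustration

The value $k_0$ is already informative at realistic sizes. For $n=10^4$, $\rho=1/2$, $\varepsilon=0.1$ and $\delta=4\cdot10^{-7}$, the degree certified in [1] is $k=203$, whereas $k_0\approx12.4$. We check directly that $k=13$ suffices when $\sigma_\Delta$ is large.

Run the proof of Lemma 3 with weight 0 on crossing picks and weight 1 on all others. The component of $v$ then has size $s$ with probability at most $(13e)^{s-1}e^{-(12s+1)\Lambda_s}$. It misses exactly $s\ge1$ users with probability at most $\binom hse^{-13s\Lambda_s}$.

The first bound is below $1.85\cdot10^{-7}$ at $s=1$. We have $\Lambda_s\ge1.16$ for $s\le100$ and $\Lambda_s\ge0.53$ for $s\le2500$. With these values, the first bound summed over $2\le s\le2500$ and the second over $3\le s\le2500$ total less than $10^{-9}$.

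So the component has at least $h-2$ users except with probability $2\cdot10^{-7}$. The spanning tree bound in the proof of [1, Theorem 2], applied to this component, gives
$$\delta_{\rm pub}(\varepsilon)\le2\cdot10^{-7}+g_\varepsilon\Big(\frac1{(h-2)\sigma_\eta^2}+\frac h{3\sigma_\Delta^2}\Big).$$
With the $\sigma_\eta$ of [1] and large $\sigma_\Delta$, this is below $\delta$ by (1). This calculation certifies the degree only, and does not give the small pairwise variance of Theorem 2.

## 7 Conclusion

We determined how many random peers GOPA needs to match a trusted curator. On a public graph, the only obstruction is that the protected user may have too few honest neighbors. On a hidden graph, a logarithmic degree suffices even for exponentially small $\delta$. It remains open to obtain small explicit constants for the pairwise variance, and to quantify how quickly a hidden graph loses its advantage when it is reused.

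## Appendix A: Proofs of the Privacy Guarantees

We use Maclaurin's inequality in the following form.

**Fact 1.** If $j$ items are sampled without replacement from a list of nonnegative numbers with mean $m$, the expectation of their product is at most $m^j$.

### A.1 Expansion in Random $k$-out Graphs

*Proof of Lemma 3.* Let $r=(h-s)/n$ and $w=1-r=(t+s)/n$. Then

$$\Lambda_s=r+\log(1/w)\ge2r\ge0.9\rho.\tag{5}$$

Put $\alpha=\zeta/4$, $a=\alpha w$, $y=a^{-2\gamma_\zeta}$ and $M=1+\rho(y-1)$. We claim that if $\gamma_\zeta$ is small enough in terms of $\alpha$ alone, then

$$y\le2e^{\alpha\Lambda_s},\qquad M\le e^{\alpha\Lambda_s}.\tag{6}$$

We have $\log y\le2\gamma_\zeta(\log(1/\alpha)+\Lambda_s)$, which gives the first bound. It also gives the second when $\rho>1/2$, since $M\le y$ and $\Lambda_s\ge0.45$. When $\rho\le1/2$, we have $w\ge1/2$, so $\log M\le\rho((2/\alpha)^{2\gamma_\zeta}-1)$, and (5) applies.

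*Part 1.* Fix $T$ of size $s$. Give a pick weight $y$ if it lies inside $T$, weight $a$ if it crosses between $T$ and $U^H\setminus T$, and weight 1 otherwise. If there are $N_i$ inner and $N_c$ crossing picks, the product of all weights is $\Pi=y^{N_i}a^{N_c}$.

We have $\operatorname{cut}(T)\ge N_c/2$ and $\operatorname{in}(T)\le N_i$. So if $T$ fails to expand, then $N_c<2\gamma_\zeta(\mu s+N_i)$. This implies $\Pi\ge y^{-\mu s}\ge M^{-ks}$, because $y^\rho\le M$.

For a user in $T$, the mean weight of a possible pick is
$$1+(y-1)\frac{s-1}{n-1}-(1-a)\frac{h-s}{n-1}\le w+ar+(y-1)\frac sn\le we^{\alpha r}M,$$
where we used $s/n\le\rho w$. For an honest user outside $T$, the mean is at most $e^{-(1-\alpha)s/n}$. By Fact 1, independence of the users and Markov's inequality, the failure probability is at most
$$M^{ks}\,(we^{\alpha r}M)^{ks}\,e^{-(1-\alpha)ksr}\le e^{-(1-3\alpha)ks\Lambda_s}.$$
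The last step uses (5) and (6).

*Part 2.* If $T$ is connected, some $s-1$ picks form a spanning tree of $T$. There are $\binom{h-1}{s-1}$ sets $T\ni v$, each with $s^{s-2}2^{s-1}$ trees with oriented edges. Each such tree is present with probability at most $(k/(n-1))^{s-1}$. The product of these three numbers is at most $(2e\mu)^{s-1}$.

Condition on the presence of one such tree. The remaining picks are still independent across users and uniform among the remaining candidates. Their mean weights do not increase, since the removed candidates had the largest weight. In the bound of part 1, $s-1$ factors $we^{\alpha r}M\ge w$ are therefore replaced by $y$. This costs at most
$$(y/w)^{s-1}\le2^{s-1}e^{(1+\alpha)(s-1)\Lambda_s}.$$
The claim follows because $\alpha(s-1)\le\alpha ks$. ∎

*Proof of Lemma 4.* We first show that, for large $C$,

$$\log(eh/s)\le0.8\,k\Lambda_s\quad(\xi h\le s\le0.55h),\qquad\log(4e\mu)\le0.1\,k\Lambda_s\quad(s\le\xi h).\tag{7}$$

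By (5), both hold if $\mu$ exceeds some $\mu_0(\xi)$. Otherwise, the bound $C\le k\Lambda\le\mu_0(1+\frac1{1-\rho})$ forces $\rho$ to be as close to 1 as we wish.

In that case, uniformly for $x=s/h\in[\xi,0.55]$, the value $\Lambda_s$ is as close as we wish to $1-x+\log(1/x)$. On this range that function is at least $0.65\log(e/x)$. Since $0.8\cdot2\cdot0.65>1$, the first inequality holds. For $s\le\xi h$, monotonicity gives $\Lambda_s\ge20$, so $0.1k\Lambda_s\ge2k\ge\log(4ek)$. This proves (7).

By Lemma 3, (7) and $\binom hs\le(eh/s)^s$, the probability that some set of a given size $s\in[\xi h,0.55h]$ fails is at most $e^{-0.1ks\Lambda_s}$. Together with (5), this proves part 1.

For $2\le s<\xi h$, Lemma 3 and (7) bound the probability that some connected set of size $s$ containing $v$ fails by
$$\exp\big(-[\,0.9ks-(s-1)(1+0.1k)\,]\Lambda_s\big)\le e^{-0.3k(s+2)\Lambda_s},$$
where we used $k\ge2$.

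It remains to sum over $s$. As a function of $\log s$, $\Lambda_s$ is concave, and it vanishes at $s=h$. Hence, for $s\le0.55h$,
$$\Lambda_s\ge\Lambda\Big(1-\frac{\log s}{\log h}\Big)\ge\frac\Lambda{1+2\log s}.$$
Take $h$ so large that $\xi h>400$ and $\Lambda_{400}\ge0.99\Lambda$. The sizes $s\le400$ then contribute at most $400q^{1.18}$. The larger sizes contribute at most
$$\sum_{s>400}q^{\,0.1s/(1+2\log s)}=O(q^3).$$
The total is at most $q^{1.1}$ for large $C$. ∎

### A.2 Proof of Lemma 5

We take $\xi\le e^{-20}$ small in terms of $\zeta$, and then $C$ large in terms of $\xi$. Both $\mu$ and $h\ge\mu^5$ are then large, and Lemma 4 applies by (5).

By scaling we may assume $\sigma_\Delta=1$. Write $\omega=\sigma_\eta^2$ and $\Sigma_A=\omega I+L$. Let $\Gamma_A$ be the same matrix for the graph in which all edges at $v$ are deleted, so that $\Gamma_A\preceq\Sigma_A$. Put
$$\lambda'=\frac{\gamma^2\mu}6,\qquad\tau=\frac1{(1-2\xi)h\omega}+\frac1{\lambda'},\qquad d=\lceil\xi\mu\rceil,\qquad j=\lfloor\mu\rfloor.$$

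#### A.2.1 Good Configurations

A *supporter* in $A$ is an honest user $u$ who picks $v$ and satisfies $(\Gamma_A^{-1})_{uu}\le\tau/(1-\xi)$. Call $A$ *good* if it has at least $d$ supporters.

Suppose $A$ is good. For a vector $f$, let $\bar f$ be its mean over $d$ supporters. Then $f^\top\Sigma_Af\ge f^\top\Gamma_Af+d(f(v)-\bar f)^2$, so
$$2f(v)-f^\top\Sigma_Af\le\big[2\bar f-f^\top\Gamma_Af\big]+\big[2(f(v)-\bar f)-d(f(v)-\bar f)^2\big]\le\frac\tau{1-\xi}+\frac1d.$$
The first bracket is bounded by applying (2) to $\Gamma_A$ at each supporter and averaging. By (2) again, $\theta_v\le\tau/(1-\xi)+1/d\le\bar\theta$. This proves part 1.

#### A.2.2 Typical Pairs

Call $(A,z)$ *typical* if the following conditions hold.

- (T1) All sets of size in $[\xi h,0.55h]$ are $\gamma$-expanding.
- (T2) Every set of at least $(1-2\xi)h$ honest users makes at least $(1-3\xi)\mu h$ honest picks.
- (T3) $z^\top\Sigma_A^{-1}z\le5h$.

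Each condition fails with probability at most $e^{-h}$. For (T1), this follows from Lemma 4.

For (T2), the number $N$ of honest picks made by a fixed such set has mean at least $(1-2.5\xi)\mu h$. Fact 1 gives $\mathbb Ee^{-xN}\le\exp(-(1-e^{-x})\mathbb EN)$, so the usual Chernoff bound applies. The set fails with probability at most $e^{-\xi^2\mu h/10}$, and there are at most $2^h$ sets.

For (T3), the variable $Z^\top\Sigma_A^{-1}Z$ is $\chi_h^2$, and $P(\chi_h^2>5h)\le(5e^{-4})^{h/2}\le e^{-h}$. This proves part 2.

#### A.2.3 A Large Expander Avoiding $v$

Assume (T1) and work in $G^H-v$. Call a set $T$ *sparse* if its cut in this graph is at most $\frac\gamma2(\mu|T|+\operatorname{in}(T))$. Deleting $v$ lowers the cut of $T$ by at most $|T|$, and $\gamma\mu>2$. So no sparse set has size in $[\xi h,0.55h]$.

Let $R$ be a largest sparse set of size at most $0.55h$, possibly empty. Then $|R|<\xi h$. Put $W=U^H\setminus(R\cup\{v\})$.

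Every $T\subseteq W$ with $|T|\le|W|/2$ is $\gamma/2$-expanding in $G^H[W]$. Otherwise $R\cup T$ would be a larger sparse set of size at most $0.55h$.

Given a vector on $W$, subtract a median and apply Lemma 2 to the positive and negative parts. This shows that the Laplacian $L_W$ of $G^H[W]$ has spectral gap at least $\lambda'$. Since $\Gamma_A\succeq\omega I+L_W$, every $x$ supported on $W\cup\{v\}$ satisfies

$$x^\top\Gamma_A^{-1}x\le\frac{x_v^2}\omega+\frac{(\sum_{u\in W}x_u)^2}{|W|\,\omega}+\frac{\sum_{u\in W}x_u^2}{\lambda'}.\tag{8}$$

In particular, $(\Gamma_A^{-1})_{uu}\le\tau$ for all $u\in W$.

#### A.2.4 The Switching

Let $(A,z)$ be typical with $A$ bad. We will redirect $j$ picks towards $v$.

For an honest pick $p=(u,w)$ not involving $v$, let $b_p=\mathbf e_u-\mathbf e_w$. Each edge comes from at most two picks, so $\sum_pb_pb_p^\top\preceq2\Gamma_A\preceq2\Sigma_A$. Define
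$$c_p=b_p^\top\Gamma_A^{-1}b_p+(b_p^\top\Sigma_A^{-1}z)^2.$$
By (T3), $\sum_pc_p\le2h+10h$. So at most $\xi\mu h$ picks are *costly*, meaning that $c_p>12/(\xi\mu)$.

Say that $p$ and $p'$ *conflict* if $|b_p^\top\Gamma_A^{-1}b_{p'}|>\mu^{-2}$. Since $b_pb_p^\top\preceq\Gamma_A$,
$$\sum_{p'}(b_p^\top\Gamma_A^{-1}b_{p'})^2\le2\,b_p^\top\Gamma_A^{-1}b_p\le2.$$
Each pick therefore conflicts with at most $2\mu^4$ picks.

Choose honest picks $p_i=(u_i,w_i)$ for $i=1,\dots,j$ in turn, under two rules. The $u_i$ must be distinct users of $W$ who do not pick $v$. No $p_i$ may be costly or conflict with an earlier choice.

Users of $W$ who pick $v$ are supporters, so there are fewer than $d$ of them. At each step, at least $|W|-d-j\ge(1-2\xi)h$ users are thus available. By (T2), the number of choices at each step is at least

$$(1-3\xi)\mu h-\xi\mu h-2\mu^5\ge(1-5\xi)\mu h.\tag{9}$$

Let $A'$ be obtained by replacing each $(u_i,w_i)$ with $(u_i,v)$. It is a valid configuration with the same $A^{\rm out}$.

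Let $B$ have columns $b_{p_i}$, and let $F$ have columns $\mathbf e_{u_i}-\mathbf e_v$. Gershgorin's theorem gives $\|B^\top\Gamma_A^{-1}B\|\le12/(\xi\mu)+1/\mu\le\xi$, that is, $BB^\top\preceq\xi\Gamma_A$. Only the edges $\{u_i,w_i\}$ can disappear, and only the edges $\{u_i,v\}$ can appear. Hence

$$(1-\xi)\Gamma_A\preceq\Gamma_{A'}\preceq\Gamma_A,\qquad\Sigma_A-BB^\top\preceq\Sigma_{A'}\preceq\Sigma_A+FF^\top.\tag{10}$$

By the first pair of inequalities, every $u_i$ is a supporter in $A'$, and every other supporter in $A'$ was one in $A$. So $A'$ has between $j$ and $j+d$ supporters. In particular it is good.

#### A.2.5 Comparing the Densities

We have $B^\top\Sigma_A^{-1}B\preceq\xi I$, and no $p_i$ is costly. By (10) and the Woodbury identity,
$$z^\top\Sigma_{A'}^{-1}z\le z^\top\Sigma_A^{-1}z+\frac{\|B^\top\Sigma_A^{-1}z\|_2^2}{1-\xi}\le z^\top\Sigma_A^{-1}z+\frac{24}\xi.$$

By (8), $F^\top\Sigma_A^{-1}F\preceq F^\top\Gamma_A^{-1}F\preceq\frac2\omega\mathbf 1\mathbf 1^\top+\frac1{\lambda'}I$. The large term has rank one, so it enters the determinant only once:
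$$\frac{\det\Sigma_{A'}}{\det\Sigma_A}\le\det(I+F^\top\Sigma_A^{-1}F)\le\Big(1+\frac1{\lambda'}\Big)^j\Big(1+\frac{2j}\omega\Big)\le2\mu\,e^{6/\gamma^2}\Big(1+\frac1\omega\Big).$$

Combining the two bounds gives, for some $C_1=C_1(\xi)$,

$$\phi_A(z)\le C_1\sqrt{\mu(1+1/\omega)}\ \phi_{A'}(z).\tag{11}$$

#### A.2.6 Counting

Fix $z$ and $A^{\rm out}$. By (9), each bad $A$ with $(A,z)$ typical admits at least $((1-5\xi)\mu h)^j$ sequences $(p_i)$.

Conversely, $A'$ and the sequence determine $A$. The $u_i$ are distinct supporters of $A'$, of which there are at most $j+d$, and each $w_i$ has at most $h$ possible values. So each $A'$ arises at most $j!\binom{j+d}dh^j$ times.

Summing (11) over all switchings proves part 3 with $\beta$ replaced by
$$\beta'=C_1\sqrt{\mu(1+1/\omega)}\ \frac{j!}{\mu^j}\binom{j+d}d(1-5\xi)^{-j}.$$
Finally, $j!/\mu^j\le e\sqrt\mu\,e^{-j}$ and $\binom{j+d}d\le(2e/\xi)^{\xi\mu+1}$. Hence
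$$\log\frac{\beta'}{\sqrt{1+1/\omega}}\le-\mu\Big(1-\xi\log\frac{2e}\xi-\log\frac1{1-5\xi}\Big)+\log\mu+O_\xi(1).$$
The right side is at most $-(1-\zeta)\mu$ for small $\xi$ and large $C$. Thus $\beta'\le\beta$. ∎
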